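# Iterative schemes for nonsymmetric and indefinite elliptic problems with boundary terms of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element equations whose form has two parts: a second-order elliptic form with bounded measurable coefficients, and a form $N$ depending only on traces on the boundary and on fixed interfaces. Two schemes are given whose convergence estimates do not involve the size of $N$. The first uses normal equations in $H^1$ and requires $N(v,v)\ge0$. The second is the coarse-grid reduction of Bramble, Leyk, and Pasciak with a new coarse space. It admits any $N$ for which the discrete problem is solvable, and needs neither elliptic regularity nor a Gårding inequality for the full form. For local $N$, on uniformly bisected meshes of a polyhedral domain in two or three dimensions, the cost in exact arithmetic is linear in the number of unknowns and polylogarithmic in the discrete stability constant. For a class of oblique derivative conditions, the mesh size needed for stability is also shown to be independent of the size of the oblique term.

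## 1. Introduction

Bramble, Leyk, and Pasciak [3] analyzed two methods for nonsymmetric and indefinite problems. One applies conjugate gradients to the normal equations in $H^1$. The other uses a coarse grid to produce a reduced problem with positive definite symmetric part. Their theory allows a nonsymmetric term of full strength, such as an oblique derivative $\sigma\,\partial u/\partial t$ in the boundary condition, but the estimates deteriorate as this term grows. The effect is real. In their third example, raising $\sigma$ from 1 to 50 raises the condition number from about 4 to about 2500.

Later work has weakened other hypotheses. Schatz and Wang [19] removed the regularity assumption from the stability theory of a fixed problem. Two-level estimates in the tradition of [6] have been made explicit in the wavenumber and extended to coarser grids [8, 9], and operator-adapted coarse spaces have been analyzed [15]. These results concern bounded forms satisfying a Gårding inequality. The bounds in [21] for symmetric preconditioners depend on the size of the skew part. Interface terms of arbitrary size are treated in [5] when they are symmetric and semidefinite. The splitting methods of [2, 7, 14] have rates independent of the skew part, provided that a system containing it is solved at each step. Direct elimination by nested dissection [10] is insensitive to the boundary term, but for $n$ unknowns it costs $O(n^{3/2})$ operations in two dimensions and $O(n^2)$ in three.

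In this paper, the size of the boundary term is removed from the estimates for both methods of [3], while the cost stays linear in $n$. For the second method we obtain the conclusions of Theorem 3.1 and Lemma 3.1 of [3] with no sign, symmetry, or continuity assumption on that term. The coarse space must then grow with the number of boundary unknowns, and we show that this cannot be avoided. We know of no earlier linear-cost estimate that is uniform over all local boundary forms, or even over all $\sigma$ in the oblique derivative problem.

Several ingredients are known. Keeping a monotone term inside the preconditioner is the idea behind [2, 7, 14]. Our coarse space is a localized orthogonal decomposition in the sense of Målqvist and Peterseim [16], computed by local iteration as in [13]. The logarithmic dependence of such constructions on the stability constant appears in [18]. Direct solvers on meshes concentrated at the boundary were studied in the plane in [12]. Our contribution is to arrange these so that $N$ enters only one auxiliary system, and to show that this system can be factored in $O(n)$ operations, even in three dimensions.

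The schemes are first developed abstractly. Let $\mathcal S$ be a real Hilbert space with norm $\|\cdot\|_1$, compactly imbedded in a space $L^2$ with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|\le\|\cdot\|_1$. Given a finite-dimensional subspace $\mathcal S_h$, we seek $u_h\in\mathcal S_h$ with

$$A(u_h,\phi)\equiv D(u_h,\phi)+N(u_h,\phi)=(f,\phi)\quad\text{for all }\phi\in\mathcal S_h. \tag{1.1}$$

The bilinear form $D$ satisfies

$$|D(u,v)|\le\Lambda\|u\|_1\|v\|_1\quad\text{for all }u,v\in\mathcal S. \tag{1.2}$$

No bound is assumed for $N$, which need only be defined on $\mathcal S_h$. We suppose that (1.1) is uniquely solvable, and let $\rho$ be any number such that

$$\|v\|_1\le\rho\sup_{\phi\in\mathcal S_h}\frac{A(v,\phi)}{\|\phi\|_1}\quad\text{for all }v\in\mathcal S_h. \tag{1.3}$$

Finally, $B$ is a symmetric preconditioning form, with norm $\|\cdot\|_B$, satisfying

$$C_0\|v\|_1^2\le B(v,v)\le C_1\|v\|_1^2\quad\text{for all }v\in\mathcal S_h. \tag{1.4}$$

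Generic constants $C$ never depend on $h$, $N$, or $\rho$.

The normal equation method is treated in §2 and the reduction method in §3. In §4 we verify the hypotheses for second-order problems and prove uniform stability for oblique derivative conditions. Operation counts are given in §5. An Appendix contains the proofs of two lemmas.

## 2. A method based in $H^1$ for nonnegative boundary forms

In this section we assume that, for some $\alpha_0>0$ and $\mu\ge0$,

$$D(v,v)+\mu\|v\|^2\ge\alpha_0\|v\|_1^2\quad\text{for all }v\in\mathcal S, \tag{2.1}$$

$$N(v,v)\ge0\quad\text{for all }v\in\mathcal S_h. \tag{2.2}$$

Every skew-symmetric form satisfies (2.2).

Fix a basis $\{\phi_i\}$ of $\mathcal S_h$. Let $\widetilde A$ have entries $\widetilde A_{ij}=A(\phi_j,\phi_i)$, and define $\widetilde B$ and $\widetilde N$ likewise. Then (1.1) reads $\widetilde AU=F$. Put $\widetilde M=\widetilde B^{-1}$ and $\widetilde K=\widetilde B+\widetilde N$, which is invertible by (2.2). The method of [3] uses the matrix $\widetilde M\widetilde A^t\widetilde M\widetilde A$. We replace the inner factor $\widetilde M$ by

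$$\widetilde M_N=\widetilde K^{-t}\widetilde B\widetilde K^{-1}=\widetilde K^{-t}(I-\widetilde N\widetilde K^{-1}). \tag{2.3}$$

**Algorithm 2.1.** Apply the conjugate gradient method, with preconditioner $\widetilde M$, to
$$\widetilde A^t\widetilde M_N\widetilde AU=\widetilde A^t\widetilde M_NF.$$

*Remark 2.1.* For $N=0$ this is Algorithm 2.1 of [3]. By (2.3), the action of $\widetilde B$ is never needed. A choice of $B$ for which $\widetilde K^{-1}$ is inexpensive is given in §5.

**Theorem 2.1.** *Assume* (2.1) *and* (2.2), *and set $\gamma=1+\Lambda/C_0$. The eigenvalues of $\mathscr A=\widetilde M\widetilde A^t\widetilde M_N\widetilde A$ lie in the interval*

$$[(1+C_1\gamma\rho)^{-2},\ (1+\gamma)^2]. \tag{2.4}$$

*Moreover, the iterates $u^i$ of Algorithm* 2.1 *satisfy*

$$\|u_h-u^i\|_1\le C(1+\rho)^{2m+1}\delta^i\|u_h-u^0\|_1. \tag{2.5}$$

*Here $C$, $m$, and $\delta<1$ depend only on $\Lambda,\alpha_0,\mu,C_0,C_1$ and the imbedding of $\mathcal S$ in $L^2$.*

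*Proof.* For $v\in\mathcal S_h$, define $Tv\in\mathcal S_h$ by $(B+N)(Tv,\phi)=A(v,\phi)$ for all $\phi\in\mathcal S_h$. Then $\mathscr A$ represents $T^*T$, the adjoint being taken with respect to $B$. The function $z=Tv-v$ satisfies the two identities

$$(B+N)(z,\phi)=(D-B)(v,\phi),\qquad A(z,\phi)=(D-B)(Tv,\phi). \tag{2.6}$$

Neither right-hand side contains $N$, and $|(D-B)(v,\phi)|\le\gamma\|v\|_B\|\phi\|_B$. Taking $\phi=z$ in the first identity gives $\|z\|_B\le\gamma\|v\|_B$. The second, with (1.3) and (1.4), gives $\|z\|_B\le C_1\gamma\rho\|Tv\|_B$. The triangle inequality now yields (2.4).

By compactness, there is a closed subspace $\mathcal S_*\subset\mathcal S$ of finite codimension $m$ on which $\mu\|z\|^2\le\frac12\alpha_0\|z\|_1^2$. The functions $v$ with $Tv-v\in\mathcal S_*$ form a subspace of $\mathcal S_h$ of codimension at most $m$. For these, (2.1), (2.2), and (2.6) give

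$$\frac{\alpha_0}{2C_1}\|z\|_B^2\le A(z,z)\le\gamma\|Tv\|_B\|z\|_B .$$

By the minimax principle, at most $m$ eigenvalues $\lambda_j$ of $\mathscr A$ lie below $\lambda_-=(1+2C_1\gamma/\alpha_0)^{-2}$.

Put $\lambda_+=(1+\gamma)^2$ and $\delta=1-\lambda_-/\lambda_+$. For $i\ge m$, the polynomial

$$(1-\lambda/\lambda_+)^{i-m}\prod_{\lambda_j<\lambda_-}(1-\lambda/\lambda_j)$$

has degree at most $i$ and equals one at zero. By (2.4), its modulus on the spectrum is at most $C(1+\rho)^{2m}\delta^i$. This is the usual treatment of isolated eigenvalues [1]. The conjugate gradient method therefore reduces $\|T(u_h-u^i)\|_B$ by this factor. The same holds for $i<m$ after enlarging $C$, because that norm does not increase. Passing to $\|\cdot\|_1$ by (2.4) costs a further factor $C(1+\rho)$. This proves (2.5). ∎

*Remark 2.2.* The original method has no such bound. Suppose that $N(v,\cdot)=0$ for some $v\ne0$, and that $N$ has norm $\|N\|>\Lambda$ on $\mathcal S_h$. The Rayleigh quotient of $\widetilde M\widetilde A^t\widetilde M\widetilde A$ is at most $(\Lambda/C_0)^2$ at this $v$. It is at least $((\|N\|-\Lambda)/C_1)^2$ at a function where the norm of $N$ is attained. The condition number thus grows at least like $\|N\|^2$.

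## 3. A coarse-grid reduction for arbitrary boundary forms

We now drop (2.1) and (2.2). Instead, let $\Pi$ be a projection of $\mathcal S_h$ onto a subspace $\mathcal S_H$, with kernel $\mathcal F$, such that

$$N(v,\phi)=N(\phi,v)=0\quad\text{for all }v\in\mathcal S_h,\ \phi\in\mathcal F, \tag{3.1}$$

$$\|\Pi v\|_1\le C_\Pi\|v\|_1,\qquad D(\phi,\phi)\ge\alpha\|\phi\|_1^2\quad\text{for all }v\in\mathcal S_h,\ \phi\in\mathcal F, \tag{3.2}$$

where $0<\alpha\le\Lambda$. Let $B_F$ be a symmetric form on $\mathcal F$ which also satisfies (1.4).

The coarse space is a modification of $\mathcal S_H$. Define $J:\mathcal S_h\to\mathcal F$ by $B_F(\phi,Jw)=D(\phi,w)$ for all $\phi\in\mathcal F$. For a positive integer $k$, set

$$E=(I-\theta J)^k,\qquad \theta=\frac{\alpha C_0^2}{C_1\Lambda^2},\qquad \mathcal W=E\mathcal S_H. \tag{3.3}$$

The form $N$ plays no part in this construction. The coarse problem is to find $Pv\in\mathcal W$ with

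$$A(Pv,w)=A(v,w)\quad\text{for all }w\in\mathcal W. \tag{3.4}$$

The reduced form is $A((I-P)u,v)$. We measure it in the seminorm $|v|=\min_{w\in\mathcal W}\|v-w\|_B$, which corresponds to the norm $\|\cdot\|_{B_h^\perp}$ of [3].

**Theorem 3.1.** *Assume* (3.1) *and* (3.2). *There is a constant $C_*$ such that, for $k\ge C_*\log(2+\rho)$, problem* (3.4) *is uniquely solvable and, for all $u,v\in\mathcal S_h$,*

$$\|(I-P)v\|_1\le C|v|, \tag{3.5}$$

$$A((I-P)v,(I-P)v)\ge\frac\alpha5\|(I-P)v\|_1^2, \tag{3.6}$$

$$C_L|v|^2\le A((I-P)v,v),\qquad |A((I-P)u,v)|\le C_U|u|\,|v|. \tag{3.7}$$

*The positive constants $C_*,C,C_L,C_U$ depend only on $\Lambda,\alpha,C_\Pi,C_0,C_1$.*

*Proof.* Let $\|\cdot\|_F$ be the norm of $B_F$. For $\phi\in\mathcal F$,
$$B_F(\phi,J\phi)\ge(\alpha/C_1)\|\phi\|_F^2,\qquad \|J\phi\|_F\le(\Lambda/C_0)\|\phi\|_F .$$
Hence $\|(I-\theta J)\phi\|_F\le q\|\phi\|_F$, where $q^2=1-(\alpha C_0/(\Lambda C_1))^2<1$.

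Given $\psi\in\mathcal S_H$, let $\chi\in\mathcal F$ solve $D(\phi,\chi)=D(\phi,\psi)$ for all $\phi\in\mathcal F$. Then $\|\chi\|_1\le(\Lambda/\alpha)\|\psi\|_1$ and $J(\psi-\chi)=0$. Consequently,

$$E\psi=\psi-\chi+E\chi,\qquad\|E\chi\|_1\le Cq^k\|\psi\|_1 .$$

Since $\Pi E\psi=\psi$, the norms of $\psi$ and $E\psi$ are equivalent, uniformly in $k$. By (3.1), $A(\phi,E\psi)=D(\phi,E\chi)$ for $\phi\in\mathcal F$. Therefore

$$|A(\phi,w)|\le Cq^k\|\phi\|_1\|w\|_1\quad\text{for all }\phi\in\mathcal F,\ w\in\mathcal W. \tag{3.8}$$

For $v\in\mathcal S_h$, put $v_F=v-E\Pi v\in\mathcal F$. The map $v\mapsto v_F$ is uniformly bounded and vanishes on $\mathcal W$, and $v-v_F\in\mathcal W$. Thus

$$C^{-1}|v|\le\|v_F\|_1\le C|v|. \tag{3.9}$$

We next consider the coarse problem. A square matrix and its transpose have the same singular values, so (1.3) remains true with the arguments of $A$ exchanged. Apply that version to $w\in\mathcal W$, and split the other argument as $v=E\Pi v+v_F$. By (3.8),

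$$\|w\|_1\le C\rho\sup_{y\in\mathcal W}\frac{A(y,w)}{\|y\|_1}+C\rho q^k\|w\|_1 .$$

For large $C_*$, the last term is at most $\frac12\|w\|_1$. Absorbing it and transposing again, this time on $\mathcal W$, gives

$$\|w\|_1\le C\rho\sup_{y\in\mathcal W}\frac{A(w,y)}{\|y\|_1}.$$

Hence (3.4) is uniquely solvable. Taking $w=P\phi$, using (3.8), and increasing $C_*$ if necessary, we find that

$$\|P\phi\|_1\le C\rho q^k\|\phi\|_1\le\frac{\alpha}{2\Lambda}\|\phi\|_1\quad\text{for all }\phi\in\mathcal F. \tag{3.10}$$

Now let $e=(I-P)v=v_F-Pv_F$. Then $\|e\|_1\le\frac32\|v_F\|_1$, which gives (3.5). Because $A(e,\cdot)$ vanishes on $\mathcal W$, (3.1) shows that

$$A(e,y)=A(e,y_F)=D(e,y_F)\quad\text{for all }y\in\mathcal S_h .$$

The upper bound in (3.7) follows from (1.2) and (3.9). Finally, by (3.2) and (3.10),

$$A(e,e)=A(e,v)=D(v_F-Pv_F,v_F)\ge\frac\alpha2\|v_F\|_1^2 .$$

This implies (3.6) and the lower bound in (3.7). ∎

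The inequalities (3.7) are those on which the convergence estimates in §3 of [3] rest. The reduced problem can therefore be solved at a uniform rate by GMRES or by normal equations, and by conjugate gradients when $A$ is symmetric. We record the simplest iteration.

**Algorithm 3.1.**

(1) Compute $u^0=Pu_h$ by a coarse solve with data $f$.

(2) For $i\ge0$, find $y^i\in\mathcal S_h$ with $B(y^i,\phi)=(f,\phi)-A(u^i,\phi)$ for all $\phi\in\mathcal S_h$, and set
$$u^{i+1}=u^i+\tau(I-P)y^i,\qquad \tau=C_L/C_U^2 .$$

The error $e^i=u_h-u^i$ satisfies $Pe^i=0$. Hence $y^i$ is $B$-orthogonal to $\mathcal W$, and (3.7) gives $\|y^i\|_B\le C_U|e^i|$. It follows that

$$|e^{i+1}|^2=|e^i|^2-2\tau A(e^i,e^i)+\tau^2\|y^i\|_B^2\le(1-C_L^2/C_U^2)|e^i|^2 .$$

By (3.5),

$$\|u_h-u^i\|_1\le C(1-C_L^2/C_U^2)^{i/2}\|u_h\|_1 . \tag{3.11}$$

*Remark 3.1.* A coarse space of bounded dimension cannot give this uniformity. Let $A=D+sN$ with $s>0$, and let $\mathcal Z=\{v\in\mathcal S_h:N(v,\cdot)=0\}$. Let $\omega$ be the smallest nonzero singular value of $N$ with respect to $\|\cdot\|_1$. Suppose that (3.7) holds for some coarse space $\mathcal W$, possibly depending on $s$, with
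$$\dim\mathcal W<\operatorname{rank}N,\qquad 2\dim\mathcal W<\dim\mathcal Z .$$
There is a nonzero $v\in\mathcal Z$ which is $B$-orthogonal to $\mathcal W$ and has $Pv=0$. This gives $C_L\le\Lambda/C_0$. There is also a nonzero $u$ which is orthogonal to $\mathcal Z$ in $\mathcal S$ and has $Pu=0$. This gives $C_1C_U\ge s\omega-\Lambda$. Thus $C_U/C_L\to\infty$ as $s\to\infty$. In the third example of [3], the rank of $N$ is at least $h^{-1}-2$.

## 4. Applications

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded Lipschitz polyhedron. Let $\Sigma\subset\overline\Omega$ be a fixed finite union of closed $(d-1)$-simplices which contains $\partial\Omega$. The space $\mathcal S$ consists of the functions in $H^1(\Omega)$ vanishing on $\Gamma_D\subset\partial\Omega$, with the usual norm. We take

$$D(u,v)=(a\nabla u,\nabla v)+(b\cdot\nabla u+cu,v)+\int_{\partial\Omega}\beta uv . \tag{4.1}$$

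The coefficients are bounded and measurable, and $a\xi\cdot\xi\ge|\xi|^2$. The matrix $a$ need not be symmetric, and $c$ and $\beta$ may have either sign. Inequalities (1.2) and (2.1) are standard for this form.

All meshes are conforming, simplicial, and shape-regular, with $\Sigma$ and $\Gamma_D$ unions of faces. The space $\mathcal S_h\subset\mathcal S$ consists of the continuous piecewise polynomials of a fixed degree $p$ on a mesh $\mathcal T_h$ of maximal diameter $h$. From now on, constants may depend on the geometry, $p$, shape regularity, and the bounds for the coefficients in (4.1).

We call $N$ a *boundary form* if $N(u,v)=0$ whenever $u$ or $v$ vanishes on $\Sigma$. It is *local* if it vanishes on pairs of nodal basis functions with disjoint supports. An example is

$$N(u,v)=\int_\Sigma\big(g_2\nabla_\Sigma u\cdot\nabla_\Sigma v+(g_1\cdot\nabla_\Sigma u)v+g_0uv\big),$$

where $\nabla_\Sigma$ is the tangential gradient and the integrable coefficients have any size and sign. This includes Robin, oblique derivative, and Ventcel conditions. Another example is $(S\nabla u,\nabla v)$, with $S$ skew-symmetric and constant on each component of $\Omega\setminus\Sigma$.

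Let $\mathcal T_H$ be a mesh of which $\mathcal T_h$ is a refinement, and let $\mathcal S_H$ be the corresponding space of degree $p$. For each Lagrange node $x$ of $\mathcal T_H$, choose an element $T_x\in\mathcal T_H$ containing it. Define $(\Pi v)(x)$ as the value at $x$ of the $L^2(T_x)$ projection of $v$ onto polynomials of degree $p$. This projection is of Scott–Zhang type [20] and satisfies

$$\|v-\Pi v\|_{L^2(T)}+H_T\|\nabla\Pi v\|_{L^2(T)}\le CH_T\|\nabla v\|_{L^2(\omega_T)}. \tag{4.2}$$

Here $H_T$ is the diameter of $T\in\mathcal T_H$, and $\omega_T$ is the union of the elements touching $T$.

For a vertex $z$ of $\mathcal T_H$, let $\lambda_z$ be its piecewise linear hat function. Let $\mathcal S_z$ be spanned by the basis functions of $\mathcal S_h$ at whose nodes $\lambda_z>0$. Choose symmetric forms $B_z$ on $\mathcal S_z$ which are uniformly equivalent to $\|\cdot\|_1^2$. For $\phi\in\mathcal F$, set

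$$B_F(\phi,\phi)=\min\Big\{\sum_zB_z(v_z,v_z):\ v_z\in\mathcal S_z,\ \phi=(I-\Pi)\sum_zv_z\Big\}. \tag{4.3}$$

**Theorem 4.1.** *There is an $H_0>0$, independent of $h$, $N$, and $\rho$, with the following property. Suppose that every element of $\mathcal T_H$ meeting $\Sigma$ belongs to $\mathcal T_h$, and that $H_T\le H_0$ for $T\in\mathcal T_H\setminus\mathcal T_h$. Then* (3.1) *and* (3.2) *hold for every boundary form, and $B_F$ is uniformly equivalent to $\|\cdot\|_1^2$ on $\mathcal F$. Hence Theorem* 3.1 *applies.*

*Proof.* If $T_x\in\mathcal T_h$, then $(\Pi v)(x)=v(x)$ for $v\in\mathcal S_h$. Thus $\Pi v=v$ on $\Sigma$. It follows that $\Pi$ maps $\mathcal S_h$ into $\mathcal S_H$ and that functions in $\mathcal F$ vanish on $\Sigma$. This gives (3.1). The bound for $\Pi$ follows from (4.2).

A function $\phi\in\mathcal F$ vanishes on $T$ unless $\omega_T$ contains a subdivided element, in which case $H_T\le CH_0$. By (4.2), $\|\phi\|\le CH_0\|\nabla\phi\|$. For small $H_0$, therefore,

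$$D(\phi,\phi)\ge\|\nabla\phi\|^2-\|b\|_\infty\|\nabla\phi\|\,\|\phi\|-\|c\|_\infty\|\phi\|^2\ge\tfrac12\|\phi\|_1^2 .$$

For any decomposition in (4.3), finite overlap and the bound for $\Pi$ give $\|\phi\|_1^2\le C\sum_z\|v_z\|_1^2$. Conversely, let $v_z$ be the nodal interpolant in $\mathcal S_h$ of $\lambda_z\phi$. Then $\sum_zv_z=\phi=(I-\Pi)\phi$. Interpolation is stable in $H^1$ on piecewise polynomials of degree $p+1$. Hence, by (4.2),

$$\sum_z\|v_z\|_1^2\le C\Big(\|\phi\|_1^2+\sum_TH_T^{-2}\|\phi\|_{L^2(T)}^2\Big)\le C\|\phi\|_1^2 .$$

This completes the proof. ∎

Since (4.3) is a quotient norm, $J$ is evaluated by local solves:

$$Jw=(I-\Pi)\sum_zy_z,\qquad B_z(v,y_z)=D((I-\Pi)v,w)\quad\text{for all }v\in\mathcal S_z, \tag{4.4}$$

where $y_z\in\mathcal S_z$.

It remains to discuss $\rho$. If (2.1) holds with $\mu=0$ and $N$ satisfies (2.2), we may take $\rho=1/\alpha_0$ on every mesh. This covers the third example of [3] for all $\sigma$. For indefinite problems a restriction on $h$ is to be expected. We show that, for oblique derivative conditions, it does not tighten as the oblique term grows.

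Let $\partial\Omega\setminus\Gamma_D$ consist of finitely many relatively open flat pieces $\Gamma_j$ with disjoint closures. These are segments if $d=2$ and Lipschitz polygons if $d=3$. For a $C^1$ tangent field $t$ on $\overline\Gamma_j$, put

$$N_{j,t}(u,v)=\int_{\Gamma_j}(t\cdot\nabla_\Sigma u)\,v .$$

Traces of functions in $\mathcal S$ belong to $H^{1/2}_{00}(\Gamma_j)$; see [11]. Thus $N_{j,t}$ extends to $\mathcal S$, with norm at most $C\|t\|_{C^1}$. By density, for smooth $\zeta$,

$$N_{j,t}(v,\zeta v)=-\frac12\int_{\Gamma_j}\operatorname{div}_\Sigma(\zeta t)\,v^2 . \tag{4.5}$$

Let $\mathcal K_j$ be a compact set of tangent fields in $C^1(\overline\Gamma_j)$. We assume that each $t\in\mathcal K_j$ satisfies

$$\operatorname{div}_\Sigma t\le0,\qquad t\cdot e>0\quad\text{on }\overline\Gamma_j \tag{4.6}$$

for some constant vector $e$, which may depend on $t$. The set of all constant unit tangent vectors is an example. We consider the forms

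$$N=\sum_js_jN_{j,t_j},\qquad 0\le s_j<\infty,\quad t_j\in\mathcal K_j . \tag{4.7}$$

They are local boundary forms, and they satisfy (2.2) by (4.5).

**Theorem 4.2.** *Let $D$ be a fixed form* (4.1), *and let $\rho_0>0$. There is an $h_0>0$, independent of the $s_j$ and $t_j$, with the following property. If $h\le h_0$, $N$ is of the form* (4.7), *and*

$$\|v\|_1\le\rho_0\sup_{\phi\in\mathcal S}\frac{A(v,\phi)}{\|\phi\|_1}\quad\text{for all }v\in\mathcal S, \tag{4.8}$$

*then* (1.3) *holds with $\rho=\alpha_0^{-1}+2\mu(1+\mu\rho_0)\alpha_0^{-2}$.*

Let $G$ and $G_h$ be the solution operators, in $\mathcal S$ and $\mathcal S_h$, of the coercive form $A_\mu=A+\mu(\cdot,\cdot)$. The theorem rests on the next lemma, which is proved in the Appendix.

**Lemma 4.1.** *As $h\to0$, the norm of $G-G_h$ as an operator on $L^2(\Omega)$ tends to zero, uniformly over the forms* (4.7).

*Proof of Theorem* 4.2. For $v\in L^2(\Omega)$, we have $A(Gv,\phi)=(v-\mu Gv,\phi)$ for all $\phi\in\mathcal S$. By (4.8), $\|Gv\|\le\rho_0\|v-\mu Gv\|$, and so $\|v\|\le(1+\mu\rho_0)\|v-\mu Gv\|$. Lemma 4.1 provides an $h_0$ such that, for $h\le h_0$,

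$$\|v\|\le2(1+\mu\rho_0)\|v-\mu G_hv\| . \tag{4.9}$$

Now let $v\in\mathcal S_h$, and denote the supremum in (1.3) by $R$. The function $y=v-\mu G_hv$ satisfies $A_\mu(y,\phi)=A(v,\phi)$ for $\phi\in\mathcal S_h$. Hence $\alpha_0\|y\|_1\le R$. Also, (2.1) and (2.2) give $\alpha_0\|v\|_1\le R+\mu\|v\|$. Combining these two inequalities with (4.9) proves the theorem. ∎

## 5. Operation counts

Let $\mathcal T^{(0)}$ be a fixed mesh which resolves $\Sigma$ and $\Gamma_D$ and satisfies the matching condition for bisection in [22]. Let $\mathcal T^{(l+1)}$ result from $\mathcal T^{(l)}$ by $d$ rounds of uniform bisection. We take $\mathcal T_h=\mathcal T^{(L)}$ with $h\le1$, so that $n=\dim\mathcal S_h$ is of order $h^{-d}$. The matrices of $D$ and $N$ and the load vector are regarded as given. Operations are counted in exact arithmetic, and no claim is made about rounding errors.

We use two groups of known facts. The first concerns bisection [22]. The simplices it produces fall into finitely many similarity classes, and those of generation $g$ have diameter comparable to $2^{-g/d}$. When $T$ is bisected and conformity is restored, each new simplex $T'$ has generation at most one more than that of $T$, and $\operatorname{dist}(T,T')\le C\operatorname{diam}T'$.

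The second concerns the multilevel preconditioner of [4]. Let the columns of $X$ be the coefficient vectors of the nodal basis functions of all levels $0\le l\le L$. Let $\Delta$ be diagonal, with entry $2^{-l(d-2)}$ for a function of level $l$. Then

$$\widetilde M=X\Delta^{-1}X^t \tag{5.1}$$

defines a form $B$ satisfying (1.4) with constants independent of $L$ [17]. Both $X$ and $X^t$ can be applied in $O(n)$ operations. We use this $B$ in both algorithms.

**Theorem 5.1.** *Let $D$ be given by* (4.1), *let $\mathcal T_h$ be as above, and let $N$ be any local boundary form for which* (1.3) *holds. For $0<\varepsilon\le1/2$, an approximation with $\|u_h-u^i\|_1\le\varepsilon\|u_h\|_1$ is obtained at the following cost, including all preprocessing.*

(a) *If $N$ satisfies* (2.2), *Algorithm* 2.1 *with $u^0=0$ needs at most*
$$Cn\log\frac{2+\rho}{\varepsilon}$$
*operations. The value of $\rho$ need not be known.*

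(b) *In general, let $k=\lceil C'\log(2+\rho)\rceil$ with $C'$ a sufficiently large constant. There is a coarse space of dimension at most $Ckh^{1-d}$ for which* (3.5)–(3.7) *hold and Algorithm* 3.1 *needs at most*
$$Cn\big(k^{2d}+k^d\log(1/\varepsilon)\big)$$
*operations.*

*The constants $C$ and $C'$ are independent of $h$, $N$, $\rho$, and $\varepsilon$.*

Both parts use the following form of nested dissection, proved in the Appendix.

**Lemma 5.1.** *Let $0<r_*\le1$, and let $Z$ be a matrix with positive definite symmetric part. Suppose that each index $i$ has a closed ball $\mathcal B_i$, of center $x_i\in\overline\Omega$ and radius $r_i$, such that:*

(i) *$r_*\le r_i\le C$ and $\operatorname{dist}(x_i,\Sigma)\le r_i$;*

(ii) *$Z_{ij}=0$ when $\mathcal B_i$ and $\mathcal B_j$ are disjoint;*

(iii) *for each $r>0$, any ball of radius $r$ contains the centers of at most $\nu$ indices with $r\le r_i<2r$.*

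*Then $Z$ can be factored in $C\nu^3r_*^{-d}$ operations. Afterwards, a system with matrix $Z$ or $Z^t$ can be solved in $C\nu^2r_*^{-d}$ operations.*

*Proof of Theorem* 5.1. (a) We claim that

$$\widetilde K^{-1}=X(\Delta+X^t\widetilde NX)^{-1}X^t . \tag{5.2}$$

The matrix in parentheses has positive definite symmetric part by (2.2). If $(\Delta+X^t\widetilde NX)Y=X^tR$ and $V=XY$, then $V=\widetilde M(R-\widetilde NV)$. This says that $\widetilde KV=R$, which proves (5.2).

A basis function whose node is not on $\Sigma$ vanishes on $\Sigma$. The matrix in parentheses is therefore diagonal except for one block, indexed by the nodes on $\Sigma$ of all levels. Each of the $O(h^{1-d})$ nonzero entries of $\widetilde N$ contributes to $O((L+1)^2)$ entries of this block, so it can be assembled in $O(n)$ operations.

To a node of level $l$, assign a ball centered there of radius $C2^{-l}$. Lemma 5.1 applies to the block with $\nu\le C$ and $r_*=h$. The factorization, and each step of Algorithm 2.1, thus cost $O(n)$ operations. Part (a) follows from (2.5).

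(b) We first construct $\mathcal T_H$, starting from $\mathcal T^{(0)}$. As long as some element $T\notin\mathcal T_h$ has $H_T>k^{-1}\operatorname{dist}(T,\Sigma)$, bisect it and restore conformity. No element finer than those of $\mathcal T_h$ is created. In the final mesh, elements meeting $\Sigma$ belong to $\mathcal T_h$, and elements not in $\mathcal T_h$ have diameter at most $k^{-1}\operatorname{diam}\Omega$. Theorem 4.1 therefore applies when $C'$ is large.

Put $H(x)=h+k^{-1}\operatorname{dist}(x,\Sigma)$. Then

$$C^{-1}H(x)\le H_T\le CH(x)\quad\text{for }x\in T\in\mathcal T_H. \tag{5.3}$$

The upper bound follows from the stopping rule. For the lower bound, note first that $h\le CH_T$. If $T$ was created when $T'$ was selected for bisection, then $H_{T'}+\operatorname{dist}(T,T')\le CH_T$ and $\operatorname{dist}(T',\Sigma)<kH_{T'}$. Hence $\operatorname{dist}(x,\Sigma)\le CkH_T$. For an element of $\mathcal T^{(0)}$ this last inequality is trivial.

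We next choose the forms $B_z$. If $z\in\Sigma$, then $\mathcal S_z$ has bounded dimension, and we use the $H^1$ inner product. Otherwise $\mathcal S_z$ is the finite element space with zero boundary values on the patch of $z$. We then use (5.1) on this patch, starting from the first level $\mathcal T^{(l)}$ that refines it. Up to similarity there are only finitely many such starting meshes, so the equivalence constants are uniform. Thus Theorem 3.1 applies for large $C'$.

By (4.4), one application of $I-\theta J$ or its transpose enlarges a support by a bounded number of layers of $\mathcal T_H$. Its cost is proportional to the number of fine elements in the layers involved.

The function $H$ has Lipschitz constant $1/k$. By (5.3) and shape regularity, its values on touching elements differ by a factor of at most $1+C/k$. Along a chain of $O(k)$ elements, it therefore changes by a bounded factor. Consequently, the $O(k)$ layers around a point $x$ lie within distance $CkH(x)$ of $x$ and contain $O(k^d)$ coarse elements.

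Let $\psi_i$ be the nodal basis of $\mathcal S_H$, with nodes $x_i$, and let $Y_{ij}=A(E\psi_j,E\psi_i)$ be the coarse matrix. Column $j$ is computed by applying $E$, $\widetilde A$, and the transpose of $E$, and restricting to $\mathcal S_H$. Since $N$ is local, this takes $O(k)$ sweeps over $O(k)$ layers around $x_j$. Each element is involved in $O(k^d)$ columns. Hence $Y$ is assembled in $O(k^{d+1}n)$ operations, and it has $O(k^d)$ nonzero entries in each row and column.

By Theorem 3.1, $Y$ is nonsingular. To avoid pivoting, we solve coarse problems through the positive definite matrix $Z=Y^tY$, which is formed in $O(k^{2d}n)$ operations. If $kh>1$, then $n\le Ck^d$ and $n\le Ckh^{1-d}$. Dense elimination then costs $O(k^{2d}n)$ operations, and each solve costs $O(k^dn)$.

Suppose that $kh\le1$. The entry $Z_{ij}$ vanishes unless $x_i$ and $x_j$ are within $O(k)$ layers of each other. Take $r_i=CkH(x_i)$ with $C$ large. By (5.3), nodes with $r\le r_i<2r$ are separated by a distance of order at least $r/k$. Lemma 5.1 thus applies with $r_*=kh$ and $\nu\le Ck^d$. Again, the factorization costs $O(k^{2d}n)$ operations and each solve costs $O(k^dn)$.

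The nodes with $r\le r_i<2r$ lie within $2r$ of $\Sigma$, so there are at most $C\nu r^{1-d}$ of them. Summing over dyadic $r\ge kh$ gives $\dim\mathcal W\le Ckh^{1-d}$.

In both cases, a step of Algorithm 3.1 costs $O(k^dn)$ operations. By (3.11), $O(\log(1/\varepsilon))$ steps suffice. This completes the proof. ∎

Combining Theorems 4.2 and 5.1 gives the following.

**Corollary 5.1.** *Consider the oblique derivative problems* (4.1), (4.7) *which satisfy* (4.8), *on the meshes of this section with $h\le h_0$. Each algorithm attains relative accuracy $\varepsilon\le1/2$ in at most $C(\rho_0)\,n\log(1/\varepsilon)$ operations. Neither $h_0$ nor $C(\rho_0)$ depends on the sizes $s_j$ of the oblique terms.*

## 6. Appendix

We first prove Lemma 4.1. The argument is one of compactness, as in [19], except that the parameters may tend to infinity along the sequence.

If the lemma is false, there are meshes with $h_i\to0$, forms $N^i$ of type (4.7), and functions $f_i$ with $\|f_i\|=1$, such that the continuous and discrete solutions stay a fixed distance apart in $L^2(\Omega)$. Pass to a subsequence along which
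$$f_i\rightharpoonup f\ \text{ in }L^2(\Omega),\qquad t_j^i\to t_j\ \text{ in }\mathcal K_j,\qquad s_j^i\to s_j\in[0,\infty].$$
Let $\mathcal S_\infty$ consist of the functions in $\mathcal S$ which vanish on every $\Gamma_j$ with $s_j=\infty$.

The discrete solutions $u_i$ satisfy $\|u_i\|_1\le1/\alpha_0$. We may assume that $u_i\to u$ weakly in $\mathcal S$ and strongly in $L^2(\Omega)$. Every $v\in\mathcal S$ is the strong limit of functions $v_i\in\mathcal S_{h_i}$ which vanish on each $\Gamma_j$ where $v$ does [20].

Suppose that $s_j=\infty$, and let $v\in\mathcal S$ vanish on all pieces other than $\Gamma_j$. Test the equation for $u_i$ with $v_i$, divide by $s_j^i$, and pass to the limit. This gives $N_{j,t_j}(u,v)=0$.

Now take $v=\zeta u$, where $\zeta$ is smooth and vanishes on the other pieces. On $\overline\Gamma_j$, let $\zeta(x)=\zeta_0-e\cdot x$, with $e$ as in (4.6) and $\zeta_0$ so large that $\zeta>0$ there. By (4.5),

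$$\int_{\Gamma_j}(t_j\cdot e-\zeta\operatorname{div}_\Sigma t_j)\,u^2=0 .$$

Hence $u=0$ on $\Gamma_j$, and so $u\in\mathcal S_\infty$.

For $v\in\mathcal S_\infty$, the terms with $s_j=\infty$ are absent from the equation tested with $v_i$. In the limit,

$$D(u,v)+\mu(u,v)+\sum_{s_j<\infty}s_jN_{j,t_j}(u,v)=(f,v)\quad\text{for all }v\in\mathcal S_\infty .$$

This problem is coercive and determines $u$. The same argument, with $v_i=v$, shows that a subsequence of the continuous solutions converges in $L^2(\Omega)$ to the same function. This contradiction proves Lemma 4.1. ∎

We turn to Lemma 5.1, whose proof adapts the ordering of George [10]. The set $\Sigma$ lies in finitely many hyperplanes. Choose Cartesian coordinates so that none of them is parallel to a coordinate hyperplane. Enclose all the balls in an open cube of bounded size, and subdivide it dyadically. Assign each index $i$ to the smallest open dyadic cube containing $\mathcal B_i$.

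We eliminate the unknowns cube by cube, in order of increasing size. Schur complements inherit a positive definite symmetric part, so no pivoting is needed.

We claim that two remaining indices are coupled only if their balls meet each other, or both meet a cube already treated. Assume this before a cube $Q$ is treated, and let $i$ be assigned to $Q$. Any treated cube meeting $\mathcal B_i$ is contained in $Q$. Thus $i$ is coupled only to indices whose balls meet $Q$. Eliminating the indices of $Q$ creates couplings only among these, and the claim follows by induction.

Let $Q$ have side $s$. A remaining ball which meets $Q$ is not contained in any child of $Q$, so it meets a face of one of the children. Consider such balls with $r\le r_i<2r$. Their centers lie within $2r$ of one of these faces and within $2r$ of $\Sigma$. By the choice of coordinates, they lie within $Cr$ of one of a bounded number of affine subspaces of dimension $d-2$. They also lie in a ball of radius $C(s+r)$. They are therefore covered by $C(1+s/r)^{d-2}$ balls of radius $r$.

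Put $\ell=\log(2/r_*)$. Using (iii) and summing over the $O(\ell)$ dyadic values of $r$, we see that the work on $Q$ involves a submatrix of order at most

$$m_s=C\nu\big((s/r_*)^{d-2}+\ell\big).$$

A cube to which an index is assigned has $s\ge r_*$ and meets $\Sigma$. There are at most $Cs^{1-d}$ such cubes of side $s$. Summing over dyadic $s$, the factorization costs at most

$$C\sum_ss^{1-d}m_s^3\le C\nu^3\cdot\begin{cases}r_*^{-1}\ell^3,&d=2,\\ r_*^{-3}+r_*^{-2}\ell^3,&d=3,\end{cases}$$

which is at most $C\nu^3r_*^{-d}$. The number of nonzero entries in the triangular factors is at most

$$C\sum_ss^{1-d}m_s^2\le C\nu^2r_*^{1-d}\ell^2\le C\nu^2r_*^{-d}.$$

This bounds the cost of a solve and proves Lemma 5.1. ∎

## Bibliography

1. O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. **48** (1986), 499–523.
2. Z.-Z. Bai, G. H. Golub, and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl. **24** (2003), 603–626.
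3. J. H. Bramble, Z. Leyk, and J. E. Pasciak, *Iterative schemes for nonsymmetric and indefinite elliptic boundary value problems*, Math. Comp. **60** (1993), 1–22.
4. J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp. **55** (1990), 1–22.
5. A. Budiša, X. Hu, M. Kuchta, K.-A. Mardal, and L. Zikatanov, *Algebraic multigrid methods for metric-perturbed coupled problems*, SIAM J. Sci. Comput. **46** (2024).
6. X.-C. Cai and O. Widlund, *Domain decomposition algorithms for indefinite elliptic problems*, SIAM J. Sci. Statist. Comput. **13** (1992), 243–258.
7. L. Chen and J. Wei, *Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations*, arXiv:2303.09009.
8. J. Galkowski and E. A. Spence, *Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems*, arXiv:2501.11060.
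9. J. Galkowski, E. A. Spence, and P.-H. Tournier, *Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2610.11774.
10. A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal. **10** (1973), 345–363.
11. P. Grisvard, *Elliptic problems in nonsmooth domains*, Pitman, Boston, 1985.
12. B. N. Khoromskij and J. M. Melenk, *An efficient direct solver for the boundary concentrated FEM in 2D*, Computing **69** (2002), 91–117.
13. R. Kornhuber, D. Peterseim, and H. Yserentant, *An analysis of a class of variational multiscale methods based on subspace decomposition*, Math. Comp. **87** (2018), 2765–2774.
14. P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.
15. P. Lu, X. Xu, B. Zheng, and J. Zou, *Two-level hybrid Schwarz preconditioners for the Helmholtz equation with high wave number*, arXiv:2408.07669.
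16. A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp. **83** (2014), 2583–2603.
17. P. Oswald, *Multilevel finite element approximation: theory and applications*, Teubner, Stuttgart, 1994.
18. D. Peterseim, *Eliminating the pollution effect in Helmholtz problems by local subscale correction*, Math. Comp. **86** (2017), 1005–1036.
19. A. H. Schatz and J. Wang, *Some new error estimates for Ritz–Galerkin methods with minimal regularity assumptions*, Math. Comp. **65** (1996), 19–27.
20. L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. **54** (1990), 483–493.
21. N. Spillane, *Hermitian preconditioning for a class of non-Hermitian linear systems*, SIAM J. Sci. Comput. **46** (2024).
22. R. Stevenson, *The completion of locally refined simplicial partitions created by bisection*, Math. Comp. **77** (2008), 227–241.
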